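# The Label Noise Threshold of Hard Negative Mining Is a Sphere Packing Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep embeddings are often trained on automatically labeled data, with negatives chosen by mining. Le and Odobez related the tolerable noise rate $p$ to the factor $\eta$ by which mining oversamples hard negatives, and arrived at the sufficient condition $2p-p^2<1/\eta$. In this paper, we determine the actual threshold for the population risk with many classes. Up to an arbitrarily small error and a dimension-free factor in $\eta$, it is $2p-p^2=\delta/\sqrt2$, where $\delta$ is the largest minimum distance of $\eta$ points on the embedding sphere. In high dimension $d$, this replaces $1/\eta$ by a quantity of order $\eta^{-1/d}$. Beyond the threshold, every minimizer of triplet loss collapses, and marginal loss breaks down at the same point. The main tool is a version of Jung's theorem for the mean distance.

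## 1. Introduction

An embedding is trained so that samples of one class lie closer to each other than to samples of other classes. Triplet loss [2] and marginal loss [3] do this by pulling an anchor toward a positive and pushing it away from a negative. Most random negatives are too easy, so negatives are mined near the anchor. When labels come from web queries or clustering, some positives are wrong, and the damage depends on the mining.

Le and Odobez [1] studied this dependence. For many classes, and mining that oversamples some negatives by a factor $\eta$, they arrive at the sufficient condition $p<1-\sqrt{1-1/\eta}$. This condition allows only $p\approx1/(2\eta)$, ignores the embedding dimension, and has no converse. We therefore ask:

*How much label noise can mining of a given hardness withstand, and what is learned beyond that point?*

We answer this for rules that mine by rank, such as taking the hardest of $\eta$ negatives. Let $\sqrt2\rho(\eta)$ be the best minimum distance of $\eta$ points on the unit sphere of $\mathbb R^d$, capped at $\sqrt2$, and put
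$$p^*=1-\sqrt{1-\rho(\eta)}.$$
Up to the errors specified in Section 3.4, we prove that:

- If $p<p^*$, minimizing the noisy triplet or marginal risk nearly minimizes the clean risk.
- If $p>p^*$, every minimizer of the noisy triplet risk maps almost all data into a ball whose radius is exponentially small in the ratio of $\eta$ to its critical value. Marginal loss also stops being tolerant.
- If in addition $p>1-1/\sqrt2\approx0.293$, the only minimizers of the triplet risk are the constant maps. This number cannot be lowered.

The formula has a simple explanation. In a good spherical code with typical distance $t$, a wrong positive costs $t$ and the mined negative earns $\rho t$. Spreading the data therefore pays when the fraction $2p-p^2$ of wrong positives is below $\rho$. The main work is to show that irregular or multi-scale embeddings cannot escape this balance.

## 2. Related work

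For classification, Ghosh et al. [4] showed that symmetric losses tolerate uniform noise, and [1] carried this approach to embeddings. Cui et al. [5] split a noisy contrastive risk into a clean and a label-free term, and proved tolerance when the latter is constant. We use their decomposition, for losses whose label-free term is not constant. Levi et al. [6] showed that noise makes the unmined losses map each class to a point. That is different from the collapse of all classes together studied here.

Collapse under hard mining was reported in FaceNet [2], whereas Hermans et al. [7] mined successfully with small batches. It has been discussed through gradients in [3, 8]. Xu et al. [9] hypothesized that it occurs when the batch size greatly exceeds the dimension. These works do not prove a threshold.

With clean labels, optimal embeddings under hard sampling are simplices if the dimension is large enough [10]. Packing problems describe the optimum in certain limits [11, 12], and low dimension can limit triplet accuracy [13]. In our work, packing determines a noise rate, on both sides.

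Our geometric tool is related to Jung's theorem, which places a set of diameter $D$ in a ball of radius $D/\sqrt2$; see [14] for its connection with variance. The proof borrows from Motzkin and Straus [15] the idea of optimizing a quadratic form over probability vectors.

## 3. Preliminary

### 3.1 Deep embedding learning

An embedding is any measurable map $f$ into the unit sphere $\mathbb S^{d-1}$, $d\ge2$. Write $d_{ij}=\|f(x_i)-f(x_j)\|$. As in the 1-1 sampling of [1], each positive pair receives one negative. With margin $\alpha>0$, the triplet and marginal losses are
$$l^T=[\alpha+d_{ap}-d_{an}]_+,\qquad l^M=[d_{ap}-\beta+\alpha]_++[\beta+\alpha-d_{an}]_+ .$$

We write $\mu$ for the law of $f(x)$, $Z$ and $Z'$ for independent draws from $\mu$, and $D=D(\mu)=\mathbb E\|Z-Z'\|$. On the sphere, $D\le\sqrt2$. The closed ball is $\mathcal B(z,s)$, and $\mu_T$ is $\mu$ conditioned on $T$.

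### 3.2 Label noise

Each label is replaced by a uniformly random wrong label with probability $p$. Like [1], we pass to the limit of many classes. Section A.2 treats finitely many.

In this limit, the true class $y(x)$ is uniform on $[0,1]$, and candidate negatives are independent samples from the population. The positive is a fresh sample of the anchor's class with probability $1-q$, and an independent sample from the population with probability
$$q=2p-p^2 .$$
Let $R_q(f)$ be the expected loss. Then $R_0$ is the clean risk and, as in [5],
$$R_q=(1-q)R_0+qR_1. \tag{1}$$
We call $f$ a *$\xi$-minimizer* if $R_q(f)\le\inf R_q+\xi$. Tolerance is measured by its excess clean risk $R_0(f)-\inf R_0$.

### 3.3 Sampling strategies

**Definition 1.** A mining rule has *skew at most $\eta$* if, given $f$, the anchor and the positive, the negative has density at most $\eta$ with respect to the population.

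This formalizes the parameter $\eta$ of [1]. Every rule that picks one of $B$ candidates has skew at most $B$.

**Definition 2.** Let $Q_z(v)=\min\{s:\mu(\mathcal B(z,s))\ge v\}$. A rule of skew at most $\eta$ is *$\eta$-hard* if the mined distance at anchor $Z$ is
$$M=Q_Z(U).$$
Here the rank $U\in(0,1)$ is independent of the anchor and the positive, has a fixed nonincreasing density $g\le\eta$, and satisfies $\mathbb EU\le1/\eta$.

The hardest of $B$ candidates is $B$-hard, since $U$ is the minimum of $B$ uniform variables. A random choice among the $k$ hardest is $(B/k)$-hard. Markov's inequality and the monotonicity of $g$ give
$$\Pr(U>v)\le\min\Big\{\frac1{\eta v},\,1-v\Big\},\qquad vg(v)\le1,\qquad g(\tfrac12)\le\frac8\eta. \tag{2}$$
In particular, $\mathbb E[M\mid Z=z]\le\mathbb E\|z-Z'\|$.

### 3.4 Spherical codes

**Definition 3.** Let $\delta(n)$ be the largest minimum distance of $n$ points on $\mathbb S^{d-1}$. For $t>0$, put
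$$\rho(t)=\min\big\{1,\ \delta(\max\{2,\lceil t\rceil\})/\sqrt2\big\}.$$

The function $\rho$ is positive and nonincreasing. A cap $\{x:\langle x,z\rangle>s\}$ has measure at most $e^{-ds^2/2}$ [16]. Taking a maximal set with inner products at most $s$ therefore gives
$$\rho(t)\ge1-\sqrt{2\log t/d}\qquad(t\ge2). \tag{3}$$

Throughout, $\epsilon\in(0,\frac12]$ is an accuracy parameter, and
$$\kappa=\frac{\epsilon}{100},\quad C=4\kappa^{-15},\quad \rho_+=\rho(\eta/C),\quad\rho_-=\rho(C\eta),\quad\omega=\sqrt2(\rho_+-\rho_-)+\epsilon .$$

The error $\omega$ is small unless $\rho$ drops abruptly near $\eta$, which can happen only rarely. Indeed, telescoping gives
$$\sum_{j\ge0}\big[\rho(2^j/C)-\rho(2^{j+1}C)\big]\le2+2\log_2C .$$
So $\omega\le3\epsilon$ outside $O(\epsilon^{-1}\log\epsilon^{-1})$ of the ranges $2^j\le\eta<2^{j+1}$, whatever the dimension. By (3), there are no exceptions for large $d$ when $\log\eta=o(d)$.

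## 4. Triplet loss under label noise

We first compare the mined distance with the mean distance, and then derive the threshold.

### 4.1 Auxiliary geometric inequalities

**Lemma 1.** Let $0<\theta\le1$ and $N\ge1$.

(a) Let $S\subset\mathbb R^d$ lie in a ball of radius $r$, and put $s=\sqrt2r(\rho(N)+\theta)$. A subset of $S$ whose pairwise distances exceed $s$ has at most $4N/\theta$ points. Consequently, if $\mu(\mathcal B(z,s))\le u$ for all $z\in S$, then $\mu(S)\le4Nu/\theta$.

(b) For every integer $n\ge2$, there are $n$ points on $\mathbb S^{d-2}$ with pairwise distances at least $\sqrt2(\rho(4n/\theta)-\theta)$.

*Proof.* (a) Let $k=\lceil1/\theta\rceil$ and $n=\max\{2,\lceil N\rceil\}$, so $kn\le4N/\theta$. Take any $kn$ points of the ball.

If $\rho(N)=1$, the mean squared distance between distinct points is at most $2r^2kn/(kn-1)\le s^2$. Otherwise, some $n$ of the points lie in one radial shell of width $r/k$. Two of these have directions within $\sqrt2\rho(N)$, so their distance is at most $r/k+\sqrt2r\rho(N)\le s$.

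For the consequence, the balls of radius $s$ around a maximal such subset cover $S$.

(b) Let $k=\lfloor4/\theta\rfloor\ge3/\theta$. Take an optimal code of $kn$ points, each written as $(\sin\phi,\,u\cos\phi)$ with $|\phi|\le\pi/2$ and $u\in\mathbb S^{d-2}$. Some $n$ of them have $\phi$ in one interval of length $\pi/k\le\sqrt2\theta$. The distance between two points is at most $|\phi-\phi'|+\|u-u'\|$, so the corresponding vectors $u$ are as required. ∎

We use Schoenberg's theorem that Euclidean distance has negative type [17]: $\sum_{ij}v_iv_j\|z_i-z_j\|\le0$ whenever $\sum_iv_i=0$. It implies that $D(\mu)$ is concave in $\mu$.

**Lemma 2 (Jung's theorem for the mean distance).** For every probability measure $\mu$ of bounded support in $\mathbb R^d$ and every $r>0$,
$$D(\mu)\ge\sqrt2\,r\Big(1-\sqrt{\sup\nolimits_c\mu(\mathcal B(c,r))}\Big).$$

*Proof.* We may assume $\tau=\sqrt2r-D>0$. First suppose that $\mu$ has masses $\mu_i>0$ at finitely many points $z_i$, with distances $d_{ij}$. Put
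$$A=(d_{ij})+\tau\operatorname{diag}(1/\mu_i).$$
Let $\nu$ minimize $\nu^\top A\nu$ over probability vectors, with value $\Lambda$. Testing with $\mu$ gives $\Lambda\le D+\tau=\sqrt2r$.

Restrict all indices to the support of $\nu$. The first and second order conditions are
$$(A\nu)_i=\Lambda,\qquad v^\top Av\ge0\ \text{ whenever }\textstyle\sum_iv_i=0 .$$
Put $a_i=\sum_j\nu_jd_{ij}$, $\bar a=\sum_i\nu_ia_i$ and $\gamma=\tau\sum_i\nu_i^2/\mu_i$. Then $\tau\nu_i/\mu_i=\Lambda-a_i$ and $\bar a=\Lambda-\gamma$. Cauchy–Schwarz gives $\gamma\ge\tau$.

Consider $P_{ij}=\nu_i\nu_j(a_i+a_j-\bar a-d_{ij})$. Its rows sum to zero. It is positive semidefinite, because $x^\top Px=-\sum v_iv_jd_{ij}$ for $v_i=\nu_i(x_i-\sum_j\nu_jx_j)$. So $P$ is a sum of matrices $vv^\top$ with $\sum_i v_i=0$, and
$$
\begin{aligned}
0\le\operatorname{tr}(AP)&=2\sum_i\nu_ia_i^2-\bar a^2-\sum_{ij}\nu_i\nu_jd_{ij}^2+\sum_i\nu_i(\Lambda-a_i)(2a_i-\bar a)\\
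&=\Lambda\bar a-\sum_{ij}\nu_i\nu_jd_{ij}^2 .
\end{aligned}
$$
Thus the variance of $\nu$ about its mean $c$ is at most $\Lambda(\Lambda-\gamma)/2$. For $\mathcal B=\mathcal B(c,\Lambda/\sqrt2)$, the Markov and Cauchy–Schwarz inequalities give
$$\gamma/\Lambda\le\nu(\mathcal B)\le\sqrt{\mu(\mathcal B)\,\gamma/\tau}.$$
Hence $\mu(\mathcal B(c,r))\ge\gamma\tau/\Lambda^2\ge\tau^2/(2r^2)$, which is the claim.

For general $\mu$, move each point by at most $h$ to a finite net, apply the finite case with radius $r-h$, and let $h\to0$. ∎

**Lemma 3.** Let $0<\theta\le1$, $N\ge1$ and $\eta\ge4N\theta^{-5}$. For an $\eta$-hard rule, any law $\mu$ on $\mathbb R^d$, any bounded $T$ with $\mu(T)>0$ and any $H>0$,
$$\mathbb E[\min(M,H);\,Z\in T]\le(\rho(N)+\theta)\,\mu(T)D(\mu_T)+3\theta H .$$

*Proof.* Put $u=1/(\theta\eta)$, $\rho'=\rho(N)+\theta$ and $s_j=j\theta H$. For integers $1\le j<1/\theta$, let
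$$S_j=\{z\in T:\ s_j<\min(Q_z(u),H)\le s_{j+1}\},\qquad m_j=\mu(S_j).$$
Since $\Pr(U>u)\le\theta$, the left side is at most $2\theta H+\sum_js_jm_j$.

Every $z\in S_j$ has $\mu(\mathcal B(z,s_j))<u$. By Lemma 1(a), each ball of radius $s_j/(\sqrt2\rho')$ meets $S_j$ in mass at most $4Nu/\theta\le\theta^3$. When $m_j>0$, Lemma 2 applied to $\mu_{S_j}$ therefore gives
$$s_jm_j\le\rho'm_jD(\mu_{S_j})+H\sqrt{\theta^3m_j}.$$
Now sum over $j$. Concavity gives $\sum_jm_jD(\mu_{S_j})\le\mu(T)D(\mu_T)$, and $\sum_j\sqrt{m_j}\le\theta^{-1/2}$. ∎

Take $T=\mathbb S^{d-1}$, $H=2$, $\theta=\kappa$ and $N=\eta/C$. Every law on the sphere then satisfies
$$\mathbb EM\le\rho_+D+8\kappa. \tag{4}$$
If $\eta<C$, this holds because $\rho_+=1$ and $\mathbb EM\le D$.

To prove exact collapse, we need a bound with no additive error.

**Proposition 1.** Let $0<\theta\le\frac14$, $N\ge1$ and $\eta\ge4N\theta^{-5}$. For an $\eta$-hard rule and every law on $\mathbb R^d$ with finite mean,
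$$\mathbb EM\le\big(\max\{\rho(N),\tfrac12\}+11\sqrt\theta\big)D .$$

*Proof.* Assume $D>0$, and let $a(z)=\mathbb E\|z-Z'\|$. The set $T=\{a\le D/\sqrt\theta\}$ is bounded, and $\tau=\mu(T^c)\le\sqrt\theta$. For $z\in T$, Markov's inequality gives $Q_z(\frac12)\le H:=2D/\sqrt\theta$.

Split $\mathbb EM$ into three parts. Lemma 3 handles $\{Z\in T,\ U\le\frac12\}$. The part $\{Z\in T,\ U>\frac12\}$ is at most $g(\frac12)D\le2\sqrt\theta D$. The part $\{Z\notin T\}$ is at most $J=\mathbb E[a(Z);Z\notin T]$. Hence
$$\mathbb EM\le(\rho(N)+\theta)\mu(T)D(\mu_T)+J+8\sqrt\theta D .$$
Since $\|z-z'\|\le a(z)+a(z')$, we also have
$$D=\mu(T)^2D(\mu_T)+2J-\mathbb E[\|Z-Z'\|;\,Z,Z'\notin T]\ge(1-\tau)\big(\mu(T)D(\mu_T)+2J\big).$$
With $m=\max\{\rho(N),\frac12\}$, these give
$$\frac{\mathbb EM}{D}\le\frac{m+\theta}{1-\sqrt\theta}+8\sqrt\theta\le m+11\sqrt\theta.\qquad∎$$

In the other direction, codes provide good embeddings.

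**Lemma 4.** For each $t\in[0,\sqrt2]$, there is an embedding $f_t$, constant on classes, with $\mathbb E\|Z-Z'\|^2\le t^2$ and
$$\mathbb E[t\rho_--d_{an}]_+\le3\kappa$$
for every $q$ and every rule of skew at most $\eta$. If $t\rho_-\le\alpha$, its triplet risk satisfies
$$R_q(f_t)\le\alpha-t(\rho_--q)+3\kappa. \tag{5}$$

*Proof.* Apply Lemma 1(b) with $n=\lceil2\eta/\kappa\rceil$ and $\theta=\kappa$, noting that $4n/\kappa\le C\eta$. Scale the points by $t/\sqrt2$ and append a constant coordinate to place them on $\mathbb S^{d-1}$. Split the classes into $n$ groups of mass at most $2/n$, one for each point.

The second moment bound holds because the points lie in a ball of radius $t/\sqrt2$. The negative is in the anchor's group with probability at most $2\eta/n\le\kappa$. Otherwise $d_{an}\ge t(\rho_--\kappa)$. This gives the bound $2t\kappa\le3\kappa$.

Finally, if $t\rho_-\le\alpha$ then $l^T\le\alpha+d_{ap}-t\rho_-+[t\rho_--d_{an}]_+$, and $\mathbb Ed_{ap}\le qt$. ∎

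### 4.2 Triplet loss and hard mining

**Theorem 1.** Use triplet loss with an $\eta$-hard rule.

1. If $q<\rho_+$, every $\xi$-minimizer $f$ satisfies
$$R_0(f)-\inf R_0\le\frac{\omega+\xi}{\rho_+-q}.$$
2. Suppose $q\ge\rho(N)+\epsilon$ for some $1\le N\le\eta/C$. Then minimizers exist, and each maps at least a fraction $1-\epsilon$ of the data into a ball of radius
$$\epsilon\exp\Big(-\frac{\eta}{CN}\Big).$$
3. If in addition $q\ge\frac12+\epsilon$, then $R_q(f)\ge\alpha+\epsilon D/2$ for every $f$. The minimizers are exactly the almost everywhere constant maps.
4. If $q<\frac12$, no constant map is a minimizer.

Part 2 applies with $N=\eta/C$ whenever $q\ge\rho_++\epsilon$. So parts 1 and 2 meet at $q=\rho_+$, up to $\epsilon$.

*Proof.* *Part 1.* For any $f$, put $m=\min\{\mathbb EM,\rho_+D\}\le\sqrt2\rho_+$. Jensen's inequality and (4) give
$$R_0(f)\ge[\alpha-m]_+-8\kappa,\qquad R_1(f)\ge\alpha+m\Big(\frac1{\rho_+}-1\Big)-8\kappa .$$
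Let $m^*=\min\{\alpha,\sqrt2\rho_+\}$ and $X=R_0(f)-(\alpha-m^*-8\kappa)$. The first inequality holds for all embeddings, so $X\ge R_0(f)-\inf R_0$. It also gives $m\ge m^*-X$. Substituting this in the second inequality and using (1),
$$R_q(f)\ge\alpha-(m^*-X)(1-q/\rho_+)-8\kappa .$$
On the other hand, (5) with $t=m^*/\rho_+$ gives
$$\inf R_q\le\alpha-m^*(1-q/\rho_+)+\sqrt2(\rho_+-\rho_-)+3\kappa .$$
A $\xi$-minimizer therefore has $(1-q/\rho_+)X\le\omega+\xi$, which implies the claim.

*Part 2* is proved in Section A.1.

*Part 3.* Proposition 1 with $\theta=\kappa^2$ gives
$$\mathbb EM\le(q-\epsilon/2)D. \tag{6}$$
Hence $R_q(f)\ge\alpha+qD-\mathbb EM\ge\alpha+\epsilon D/2$. Constant maps have risk $\alpha$.

*Part 4.* Map a fraction $\sigma$ of the classes to one point, and the rest to a point at distance $s\in(0,\alpha]$ from it. The hinge never truncates. The risk is at most $\alpha+2q\sigma s-\sigma s(1-\eta\sigma)$, which is below $\alpha$ for small $\sigma$. ∎

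For the hardest of $B$ candidates, $R_0(f)\ge\alpha\Pr(d_{ap}\ge d_{an})$ on clean data. Thus Recall@1 against $B$ distractors is at least $1-R_0(f)/\alpha$. When $\alpha\le\sqrt2\rho_-$, (5) gives $\inf R_0\le3\kappa$, so part 1 yields nearly perfect retrieval whenever its bound is small relative to $\alpha$.

Part 1 also holds for minimization over any model class containing $f_t$. Part 3 holds for any model class containing a constant map, and uses no property of the true positive pairs.

### 4.3 Triplet loss and other sampling strategies

The next guarantee does not involve $\omega$, and the rule may look at the positive.

**Proposition 2.** Suppose a rule has skew at most $\eta$, and $R_1(f)\ge\alpha-\zeta$ for all $f$, where $\zeta\ge0$. If $q<\rho_-$, every $\xi$-minimizer of the triplet risk satisfies
$$R_0(f)\le\alpha-\min\{\alpha,\sqrt2\rho_-\}\,\frac{\rho_--q}{\rho_-(1-q)}+\frac{\epsilon+\xi+\zeta}{1-q}.$$

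*Proof.* By (1), $(1-q)R_0(f)\le R_q(f_t)+\xi-q(\alpha-\zeta)$. Apply (5) with $t=\min\{\alpha/\rho_-,\sqrt2\}$. ∎

For $\eta$-hard rules, $\zeta=0$ because $\mathbb EM\le D$. The two rules of [1], run on $B$ candidates, are also covered:

- *Random semi-hard* has $\zeta=0$. The mean loss over violating candidates is at least the mean over all candidates. For a wrong positive, the latter has expectation at least $\alpha$.
- *Fixed semi-hard* has $\zeta=2/(B+1)$. Here we allow $d_{an}=d_{ap}$, and use the farthest candidate if none qualifies, as in [18]. A wrong positive has uniform rank among the $B+1$ distances. The difference $d_{an}-d_{ap}$ is at most the next gap, or at most $0$ at the last rank. The gaps sum to at most $2$.

Let $\alpha<\sqrt2$, $B\to\infty$ and $\log B=o(d)$. By (3), for all these rules and every fixed $p<1$, the clean risk of the noisy minimizers tends to zero.

## 5. Marginal loss under label noise

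The guarantee of [1] for marginal loss is local. We show that its global minimizers have the same threshold as those of triplet loss. Put $b=\beta-\alpha$ and $b'=\beta+\alpha$, and assume $0\le b<\sqrt2$.

**Theorem 2.** Use marginal loss with an $\eta$-hard rule. Let $f$ be a $\xi$-minimizer, and put $\Omega=\omega+2\sqrt\omega+\xi$.

1. If $q<\rho_+$, then $R_0(f)-\inf R_0\le\Omega/(\rho_+-q)$.
2. If $q>\rho_+$, then $R_0(f)-\inf R_0\ge\min\{2\alpha,(\sqrt2-b)\rho_+\}-2\Omega/(q-\rho_+)$.

*Proof.* Let $m=\min\{\mathbb EM,\rho_+D\}$ and $\psi(m)=[b'-m]_++[m/\rho_+-b]_+$. As before, every embedding satisfies
$$R_0\ge[b'-m]_+-8\kappa,\qquad R_1\ge\psi(m)-8\kappa. \tag{7}$$

Next consider $f_t$ with $t\rho_+\le b'$. By Lemma 4 and (4), its mean distance satisfies $\rho_+D\ge t\rho_--11\kappa$, so $t-D\le\omega/\rho_+$. Consequently
$$\mathbb E(\|Z-Z'\|-t)^2\le2t(t-D)\le4\omega/\rho_+ .$$
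Bounding the two hinges separately gives, for every $q$,
$$R_q(f_t)\le b'-t\rho_++q[t-b]_++2q\sqrt{\omega/\rho_+}+\omega-8\kappa. \tag{8}$$
Put $m^*=\min\{b',\sqrt2\rho_+\}$ and $t^*=m^*/\rho_+$.

*Part 1.* Let $X=R_0(f)-(b'-m^*-8\kappa)$. By (7), $X$ bounds both the excess clean risk and $[m^*-m]_+$. The function $\psi$ has slope at most $1/\rho_+-1$ on $[0,m^*]$, and is nondecreasing on $[m^*,\sqrt2\rho_+]$. So $\psi(m)\ge\psi(m^*)-(1/\rho_+-1)X$, and
$$R_q(f)\ge b'-m^*+q[t^*-b]_++(1-q/\rho_+)X-8\kappa .$$
Comparing with (8) at $t^*$ gives $(1-q/\rho_+)X\le\Omega$.

*Part 2.* Dropping the hinges in (7) gives
$$R_q(f)\ge b'-b\rho_++(q/\rho_+-1)(m-b\rho_+)-8\kappa .$$
Compare with (8) at $t=b$ and multiply by $\rho_+$. This gives $m\le b\rho_++\Omega/(q-\rho_+)$, and hence
$$R_0(f)\ge b'-b\rho_+-\frac{\Omega}{q-\rho_+}-8\kappa .$$
By (8) with $q=0$, we have $\inf R_0\le b'-m^*+\omega-8\kappa$. Subtract, and use $m^*-b\rho_+\ge\min\{2\alpha,(\sqrt2-b)\rho_+\}$. ∎

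## 6. Explicit thresholds

We now evaluate the threshold for triplet loss and $\eta$-hard rules as $d\to\infty$.

### 6.1 Fixed noise rate

Rogers [19] showed that, for fixed $r<1$, the unit ball is covered by $r^{-d}e^{o(d)}$ balls of radius $r$. Apply Lemma 1(a) in each of them, with $r$ slightly above $e^{-\gamma}$ and $\theta$ small. For fixed $\gamma>0$, uniformly in $N\ge1$, we get
$$\rho(Ne^{\gamma d})\le e^{-\gamma}\rho(N)+o(1). \tag{9}$$
Bounds of this kind go back to Rankin and Sidelnikov.

**Corollary 1.** Fix $p\in(0,1)$ and $\gamma>0$. Let $A_d$ be the largest number of points on $\mathbb S^{d-1}$ with pairwise distances at least $\sqrt2(2p-p^2)$. Let $f_d$ minimize the noisy risk.

1. If $\eta\le e^{-\gamma d}A_d$, then $\limsup R_0(f_d)<\alpha$. Moreover, for each fixed $\epsilon$ and large $d$, the excess clean risk is $O_{p,\gamma}(\omega)$.
2. If $\eta\ge e^{\gamma d}A_d$, then $f_d$ maps a fraction $1-o(1)$ of the data into a ball of radius $\exp(-e^{\gamma d/3})$. If also $p>1-1/\sqrt2$, then $f_d$ is almost everywhere constant for large $d$.

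*Proof.* We have $\rho(A_d+1)<q\le\rho(A_d)$. In the first case, (9) gives $\rho_-\ge e^{\gamma/2}q-o(1)$ for each fixed $\epsilon$. Apply Proposition 2 with small $\epsilon$, and part 1 of Theorem 1.

In the second case, take $N=(A_d+1)e^{\gamma d/2}$. Then $\rho(N)\le e^{-\gamma/2}q+o(1)$, and $\eta/(CN)\ge e^{\gamma d/3}$ for large $d$. Parts 2 and 3 of Theorem 1 give the claims, since $\epsilon$ can be any small constant. ∎

The critical hardness is thus the packing number $A_d$, up to a factor $e^{o(d)}$. Finding its exponential rate is the same problem as finding the best rate of spherical codes, which is open.

Known bounds still locate the threshold within a factor $\sqrt2$. Codes with minimum angle $\phi<\pi/2$ and $(\sin\phi)^{-d+o(d)}$ points exist [20]. Combining this with (9) at $N=1$, for $\eta=e^{\gamma d}$ we get
$$\frac{\eta^{-1/d}}{\sqrt2}-o(1)\le\sqrt{1-\sqrt{1-\eta^{-2/d}}}-o(1)\le\rho(\eta)\le\eta^{-1/d}+o(1).$$
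By comparison, the quantity $1/\eta$ in [1] is the order of $\rho(\eta)$ on a circle.

### 6.2 Polynomially many negatives

**Corollary 2.** Fix $k\ge7$ and $\alpha<\sqrt2$, and let $\eta=d^k$. If $(1-p)^2\le1/(8\sqrt d)$, all minimizers are almost everywhere constant for large $d$. If $(1-p)^2\sqrt d\to\infty$, their clean risk tends to zero.

So the critical fraction of correct labels is of order $d^{-1/4}$.

*Proof.* We use the polynomial method of [21]. Suppose $n$ unit vectors have pairwise inner products at most $s=1/(2\sqrt d)$. Average
$$(x-s)(x+2s)^2=x^3+3sx^2-4s^3$$
over all $n^2$ entries of their Gram matrix. The averages of $x^3$ and $x^2$ are at least $0$ and $1/d$, so the result is at least $d^{-3/2}$. Only diagonal terms can be positive, so it is at most $2/n$.

Hence $n\le2d^{3/2}$, and $\rho(3d^{3/2})\le1-1/(4\sqrt d)$. Proposition 1 with $11\sqrt\theta=1/(16\sqrt d)$ requires only that $\eta$ exceed a constant times $d^{13/2}$. It gives $\mathbb EM\le(1-3/(16\sqrt d))D$, and the first claim follows as in part 3 of Theorem 1.

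For each fixed $j$, dual BCH codes give $d^j$ unit vectors with inner products $O_j(d^{-1/2})$, by the Carlitz–Uchiyama bound [22]. With $\epsilon=1/d$, this gives $1-\rho_-=O_k(d^{-1/2})$. Proposition 2 then bounds the clean risk by $O_k\big(d^{-1/2}(1-p)^{-2}\big)$. ∎

## 7. Discussion

**Matching hardness to dimension.** At a fixed noise rate, the relevant ratio is $(\log B)/d$. In our model, a batch much larger than the dimension, the criterion suggested in [9], does not by itself cause collapse. It suffices to keep the precision $(1-p)^2$ of positive pairs well above $\sqrt{\log(Bd)/d}$.

**Limits of pretraining.** Good initialization is recommended in [1]. For unnormalized embeddings, as used in [7], it cannot prevent collapse in the regime of part 3.

**Proposition 3.** Assume the hypotheses of part 3 of Theorem 1. Let $f_j=W_j\phi_j(x)\in\mathbb R^d$, where $\phi_j$ is any network with integrable output, depending in any way on earlier steps. At step $j$, mine a fresh triplet and set $W_{j+1}=W_j-G_j/\sqrt n$, where $G_j$ is the backpropagated subgradient of its loss in $W$. If $\mathbb E\|G_j\|_F^2\le\Gamma^2$, the mean distances $D_j$ of the embeddings satisfy
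$$\frac1n\sum_{j<n}\mathbb ED_j\le\frac{\|W_0\|_F^2+\Gamma^2}{\epsilon\sqrt n}.$$

*Proof.* Distances are homogeneous of degree one in $W$. So $\langle G_j,W_j\rangle=\chi(d_{ap}-d_{an})$, where $\chi\in[0,1]$ equals $1$ unless $d_{ap}-d_{an}\le-\alpha$. This is at least $d_{ap}-d_{an}$. Since (6) holds on all of $\mathbb R^d$, its conditional mean is at least $\epsilon D_j/2$. Therefore
$$\mathbb E\|W_{j+1}\|_F^2\le\mathbb E\|W_j\|_F^2-\epsilon\,\mathbb ED_j/\sqrt n+\Gamma^2/n .$$
Sum over $j$. ∎

**Scope.** Our results concern the population risk, so they do not describe memorization of a finite noisy sample. The constant $C$ is not optimized and is too large for numerical predictions at $d=128$. The converse concerns $\eta$-hard rules. It rules out a better threshold based on $\eta$ and $d$ alone, but semi-hard rules may tolerate more.

## 8. Conclusion

We have shown that optimal spherical codes determine how much label noise hard negative mining tolerates, for both triplet and marginal loss. Beyond the threshold, triplet loss contracts almost all data exponentially, and above $p=1-1/\sqrt2$ it maps all data to one point. Open directions include the exact thresholds of the two semi-hard rules, whose ordering was conjectured in [1], finite training sets, and the threshold that gradient descent can reach.

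## A. Supplementary Material

### A.1 Part 2 of Theorem 1 - Section 4.2

We show that a minimizer has little mass in each shell around its core. Unless the core is exponentially small, there are few shells, and collapsing the core lowers the risk.

**Reduction to laws.** Let $I$ be Bernoulli($q$), independent of $Z,Z',U$, and put
$$L(\mu)=\mathbb E\big[\alpha+I\|Z-Z'\|-Q_Z(U)\big]_+ .$$
Then $R_q(f)\ge L(\mu)$, with equality if $f$ is constant on classes. Since $y(x)$ is uniform on $[0,1]$, every law on the sphere comes from such an $f$. So the law of any minimizer of $R_q$ minimizes $L$.

If $\mu_n\to\mu$ weakly and $z_n\to z$, the corresponding distance quantiles converge at almost every rank. Skorokhod representation and bounded convergence show that $L$ is weakly continuous. Minimizers therefore exist by compactness.

We compare $\mu$ with laws obtained by moving points. Write $\Delta$ for the new integrand of $L$ minus the old one. If every point moves by at most $t$, distances and their quantiles change by at most $2t$, so
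$$|\Delta|\le4t. \tag{10}$$

Let $\mu$ minimize $L$. Let $T_0=\mathcal B(c,r)$ be a smallest ball with center on the sphere and mass at least $1-\kappa$. Suppose, for a contradiction, that $r>\epsilon\exp(-\eta/(CN))$.

**Step 1: distant shells have little mass.** Fix $\ell\ge r/\kappa$ and let $V=\{z:\ell<\|z-c\|\le1.1\ell\}$. We claim that
$$\mu(V)\le\frac{4N}{\kappa^2\eta}. \tag{11}$$
Put $u=1/(\kappa\eta)$, and let
$$S=\{z\in V:\ \mu(\mathcal B(z,1.6q\ell))\ge u\},\qquad\sigma=\mu(S).$$
Replace each point of $S$ by an independent draw from $\mu_{T_0}$, and call the new law $\tilde\mu$. Points move by at most $1.25\ell$, so $|\Delta|\le5\ell$. We bound the contribution of four disjoint events to $\mathbb E\Delta$.

*(i) $Z\in S$, $Z'\in T_0$ and $U\le u$.* The old integrand is at least $\alpha+I(\ell-r)-1.6q\ell$, and the new one is at most $\alpha+2r$. The contribution is at most $\sigma(3r+0.6q\ell)$.

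*(ii) $Z\in T_0$, $Z'\in S$ and $U\le1-\kappa$.* Here $M\le2r$, so $\Delta\le5r-I\ell$. By (2), the event has probability between $(1-2\kappa)\sigma$ and $\sigma$. The contribution is at most $\sigma(5r-q\ell+2\kappa\ell)$.

*(iii) All other cases with $Z\in S$ or $Z'\in S$.* By (2), these have probability at most $4\kappa\sigma$. They contribute at most $20\kappa\sigma\ell$.

*(iv) $Z,Z'\notin S$.* Only the mined distance changes. Fix $Z=z$, let $x=\|z-c\|$, and let $F(s)$ and $\tilde F(s)$ be the masses of $\mathcal B(z,s)$ under $\mu$ and $\tilde\mu$. Then
$$\mathbb E\big[Q_z(U)-\tilde Q_z(U)\big]_+=\int_0^\infty\Pr\big(F(s)<U\le\tilde F(s)\big)\,ds .$$
The integrand vanishes for $s<x-r$, where the ball misses $T_0$. It also vanishes for $s\ge x+1.1\ell$, where the ball contains $S\cup T_0$.

Everywhere, $\tilde F-F\le\sigma\min\{1,2F\}$. On $[x-r,x+r)$, the integrand is thus at most $2\sigma Fg(F)\le2\sigma$. On $[x+r,x+1.1\ell)$ we have $F\ge\frac12$, so it is at most $8\sigma/\eta$. The contribution is at most $\sigma(4r+9\ell/\eta)$.

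Since $r\le\kappa\ell$ and $9/\eta\le\kappa$, the four bounds add up to
$$L(\tilde\mu)-L(\mu)\le\sigma\ell\,(35\kappa-0.4q).$$
As $q\ge\epsilon=100\kappa$, minimality forces $\sigma=0$. Finally, $1.6q\ell\ge\sqrt2\,(1.1\ell)(\rho(N)+\kappa)$. Lemma 1(a) applied to $V\setminus S$ gives (11).

**Step 2: collapsing the core lowers the risk.** Let $T=\mathcal B(c,r/\kappa)$ and $\tau=1-\mu(T)$. The rest of the sphere is covered by at most
$$1+11\big[\log(2\kappa/r)\big]_+\le\frac{12\eta}{CN}$$
shells from Step 1. Hence $\tau\le48/(\kappa^2C)\le\kappa^3$.

By the minimality of $r$, every point of the sphere has mass at least $\kappa$ at distance at least $r$ from it. Therefore
$$D(\mu_T)\ge(\kappa-\tau)r\ge\kappa r/2 .$$

Now move all of $T$ to $c$. The event $\{Z,Z'\in T,\ U\le1-\tau\}$ fails with probability at most $3\tau$. By (10), its complement contributes at most $12\kappa^2r$ to $\mathbb E\Delta$.

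On the event, $M\le H:=2r/\kappa$ and $\Delta\le M-I\|Z-Z'\|$. Lemma 3 applies with $\theta=\kappa^3$, since $\eta\ge CN$. It gives
$$
\begin{aligned}
\mathbb E\Delta&\le12\kappa^2r+(\rho(N)+\kappa^3)D(\mu_T)+6\kappa^2r-q(1-\tau)^3D(\mu_T)\\
&\le18\kappa^2r-(\epsilon-4\kappa^3)\,\kappa r/2<0 .
\end{aligned}
$$
This contradicts the minimality of $\mu$. ∎

### A.2 Finitely many classes - Section 3.2

Let there be $K\ge2$ equally likely classes with laws $P_k$ and mixture $P$. Assume $p\le1-1/K$, and put $\lambda=1-pK/(K-1)$. Samples with observed label $k$ have law $\lambda P_k+(1-\lambda)P$. Averaging over $k$ shows that positive pairs follow Section 3.2 with $q=1-\lambda^2$. Candidate negatives have law
$$P_k^-=\frac{KP-\lambda P_k-(1-\lambda)P}{K-1}.$$
This law is within $1/(K-1)$ of $P$ in total variation. Since $P_k\le KP$, it also satisfies $pP\le P_k^-\le2P$.

For a rule using $B$ candidates, replacing $P_k^-$ by $P$ changes each risk by $O_{\alpha,\beta}(B/K)$. Lemma 4 needs only $K\ge\lceil2\eta/\kappa\rceil$, and our lower bounds on $R_0$ and $R_1$ do not use the classes. For such $K$, part 1 of Theorem 1, Proposition 2 and Theorem 2 therefore hold with an error $O_{\alpha,\beta}(B/K)$ in $\xi$ and in the conclusion.

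Exact collapse holds for every $K$. Mine the hardest of $B$ candidates, and assume the hypotheses of part 3 with $\eta=\lceil p(B-1)/2\rceil$. Each of the last $B-1$ candidates is, independently with probability $p$, a draw from $P$. By Chernoff's bound, at least $\eta$ of them are such draws, except with probability $e^{-p(B-1)/8}\le\epsilon/8$.

In the exceptional case, bound $d_{an}$ by the distance to the first candidate, whose mean is at most $2D$. With (6), this gives $\mathbb Ed_{an}\le(q-\epsilon/4)D$, so the risk is at least $\alpha+\epsilon D/4$. Parts 2 and 4 are claimed only in the many-class limit.
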